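# On the asymptotic equivalence of radial and random sampling for wavelet coefficients permuted in levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressed sensing is usually analysed with random sampling patterns, yet scanners often sample along deterministic radial lines. Bastounis and Hansen observed that recovery from such lines is insensitive to random permutations within the wavelet levels, and conjectured that the RIP in levels is responsible. We analyse this experiment for real $N\times N$ images, with a number of lines proportional to $N$, as $N\to\infty$. For a wavelet transform of fixed depth and permuted coefficients with balanced signs, we prove that $\ell^1$ minimization has a sharp phase transition in the level sparsities. The transition is given by a variational formula, and it is the same for radial lines as for random sampling with the same density. For regular wavelets of full depth, we give an explicit number of lines that suffices for stable recovery of permuted coefficients. With at most $N/5$ lines, uniform recovery, and hence the RIP in levels, already fails at sparsities that are smaller by a factor of order $N$.**

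## I. Introduction

Let $w\in\mathbb R^n$, $n=N^2$, be the wavelet coefficients of an $N\times N$ image. A standard model for Magnetic Resonance Imaging observes $Uw$, where $U=P_\Omega\,\mathrm{DFT}\,\mathrm{DWT}^{-1}$. Here DFT and DWT are the unitary discrete Fourier and wavelet transforms, and $P_\Omega$ retains the frequencies in a set $\Omega$. Compressed sensing [1], [2] estimates $w$ by solving

$$\min_{w'\in\mathbb C^n}\|w'\|_1\quad\text{such that}\quad Uw'=Uw. \tag{1}$$

Most of the theory requires $\Omega$ to be random. In practice $\Omega$ is often a fixed union of equally spaced lines through the origin.

Bastounis and Hansen [3] investigated this case with the *permutations in levels test*. One shuffles the coefficients inside each wavelet level at random, solves (1), and records the error. They found that the error hardly depends on the permutation. They took this as evidence that $U$, or a small perturbation of it, has the Restricted Isometry Property in levels ($\mathrm{RIP}_L$), and asked for a proof and for the number of lines required.

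We give a different explanation: on permuted coefficients, *radial lines behave asymptotically like random samples with the same density*. We take $m=\lceil\alpha N\rceil$ lines, with $\alpha$ fixed and $N\to\infty$.

1) For a transform of fixed depth and balanced signs, recovery by (1) has a sharp threshold. The threshold is the same for radial lines and for random sampling (Theorems 1 and 2).
2) For a transform of fixed depth, the error of a solver with a fixed number of iterations concentrates, even if $w$ is not sparse. It is asymptotically the same for both patterns, provided they agree on a fixed finite number of special frequencies (Theorem 3).
3) For regular wavelets of full depth, $m\ge C\log(e/\alpha)\max_j 2^js_j/N$ lines suffice, where $s_j$ is the sparsity of the $j$th finest level (Theorem 4).

The last result allows $s_j$ of order $2^{-j}N^2$. For $\alpha\le1/5$, uniform recovery fails at order $2^{-j}N$ (Proposition 1). All our recovery results concern randomly permuted coefficients, and make no assertion about an individual unpermuted image.

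## II. Uniform recovery and the permutations in levels test

### A. The setting

The DWT is periodic, orthogonal and separable, with fixed real finite filters and depth $J$. Levels $1,\dots,J$ contain the detail coefficients, from finest to coarsest, and level $l=J+1$ contains the scaling coefficients. Unless stated otherwise, $J\ge1$ is fixed and $N\to\infty$ through multiples of $2^J$.

As in [3], a vector is $(\mathbf s,\mathbf M)$-*sparse* if it has at most $s_j$ non-zero entries in level $j$, where $\mathbf M$ lists the level boundaries. The $\ell^1$ distance from $w$ to these vectors is $\sigma_{\mathbf s,\mathbf M}(w)_1$. We write $Q$ for a uniformly random permutation preserving each level.

All patterns $\Omega\subset\mathbb Z_N^2$ satisfy $\Omega=-\Omega$. The real part of a feasible vector in (1) is then feasible, so every solution is real and we work over $\mathbb R$. For $0<\alpha\le1$, the *radial pattern* consists of the integer points of $[-N/2,N/2]^2$ within distance $1/2$ of one of the $m=\lceil\alpha N\rceil$ lines through $0$ at angles $\pi i/m$.

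We put $e(s)=\exp(2\pi\mathrm i s)$. Constants $C$ are independent of $N$ and may change from line to line.

Call the filters *regular* if, for all $N$ and $J$, the basis images $\psi$ in level $j$ satisfy

$$\|\psi\|_\infty\le C2^{-j},\qquad \|\nabla\psi\|_1\le C, \tag{2}$$

where $\nabla$ is the discrete gradient. This holds for Haar wavelets, and whenever the cascade algorithm converges in $C^1$. For fixed $J$, the bounds (2) are automatic. Each pixel meets boundedly many basis images in a level, so (2) gives, for every image $f$,

$$\|(\mathrm{DWT}f)_{\text{level }j}\|_1\le C2^{-j}\|f\|_1. \tag{3}$$

### B. Does the RIP in levels explain the test?

The $\mathrm{RIP}_L$ asks that a matrix nearly preserve the $\ell^2$ norm of every $(\mathbf s,\mathbf M)$-sparse vector. The gaps between radial lines obstruct this.

**Proposition 1.** *Let $\Omega$ be the radial pattern with $\alpha\le1/5$, and let $0<\epsilon<1$. Suppose that $J$ is fixed or that the filters are regular. For large $N$, there are $h\in\ker U$ and a set $S$, with at most $C_\epsilon2^{-j}N$ elements in level $j$, such that*

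$$\|h_{S^c}\|_1<\epsilon\|h_S\|_1,\qquad \|h_{S^c}\|_2<\epsilon\|h_S\|_2 .$$

*Proof.* A frequency $(\eta_1,1)$ with $N/4<\eta_1<N/2$ lies between the lines at angles $0$ and $\pi/m$, at distance at least $1$ from both. It is therefore unsampled. Take a non-zero smooth $\chi$ supported in $(1/4,1/2)$, and set

$$f(k)=\operatorname{Re}\frac1N\sum_{\eta_1}\chi(\eta_1/N)\,e\big((k_1\eta_1+k_2)/N\big),\qquad h=\mathrm{DWT}f .$$

Then $Uh=0$, $\|h\|_2^2\ge N/C$, and $|f(k)|\le C(1+|k_1|)^{-2}$ for $|k_1|\le N/2$. By (2), $\|h\|_\infty\le C$, so $\|h\|_1\ge N/C$.

Let $S$ index the basis images meeting the strip $|k_1|\le R$. By (3), both $\|h_{S^c}\|_1$ and $\|h_{S^c}\|_2^2$ are at most $CN/R$. Choose $R$ large. ∎

The vector $h_S$ is not recovered, since $-h_{S^c}$ has the same samples and smaller norm. Hence no reweighting of the rows of $U$ satisfies the $\mathrm{RIP}_L$ recovery condition [3, Theorem 2] at these sparsities. A small perturbation $E$ does not help either, because $\|(U-E)h_S\|_2\le(\epsilon+\|E\|)\|h_S\|_2$.

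### C. Earlier work

Guarantees for random multilevel sampling are given in [4], [5], and for random blocks of samples in [6]. For the Radon transform, Alberti et al. [7] recover $s$ wavelet coefficients from about $s$ random angles, up to logarithms. The standard bounds for random supports [8], [9] apply to deterministic matrices, but lose a factor $\log n$ in the sparsity.

The sharp threshold for Gaussian matrices [10] was observed for several deterministic matrices in [11]. Universality has been proved for independent entries [12], and for iterative methods with delocalized matrices [13], [14]. The closest result is that of Chen et al. [15]. They obtain the Gaussian threshold whenever the row-space projection, minus a multiple of the identity, has columns of $\ell^4$ norm $O(n^{-1/4})$.

That hypothesis excludes non-constant sampling densities, which leave entries of order one. The threshold below depends on the density, the wavelet and all the level sparsities. For random variable-density sampling, Millard et al. [16] gave empirical evidence for a coloured Gaussian description of aliasing.

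Several ingredients of our proofs come from this literature. Tree expansions and divergence-free iterations appear in [12]–[14]. The strategy of constructing an approximate certificate, controlling its error on the null space and thinning the support appears in [15]. We also use a Cauchy–Schwarz argument from additive combinatorics (see [17]) and Maurey's empirical method (see [18]).

## III. Modelling deterministic sampling patterns

### A. Quasirandom patterns

Put $b=2^J$, $q=b^2$, $L=N/b$ and $G=\mathbb Z_L^2$. Identify the dual group $\widehat G$ with $L^{-1}\mathbb Z^2\cap[0,1)^2$. For each $t\in\widehat G$, the wavelet transform mixes the $q$ normalized frequencies

$$\xi_a(t)=(t+a)/b,\qquad a\in A:=\{-b/2,\dots,b/2-1\}^2 .$$

Let $\omega_N(t)=\big(1_{\Omega}(N\xi_a(t))\big)_{a\in A}$ record which of them are sampled.

A *density* is a continuous even function $p:\mathbb T^2\to(0,1]$. For a function $F(t,\omega)$, let $\langle F\rangle(t)$ be its expectation when the $\omega_a$ are independent Bernoulli variables with means $p(\xi_a(t))$.

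**Definition 1.** *A sequence of patterns $\Omega=\Omega_N$ is* quasirandom with density $p$ *if the following two conditions hold.*

*(Q1) For every continuous $F$ on $[0,1]^2\times\{0,1\}^A$,*

$$\max_{k\in G}\Big|L^{-2}\sum_{t\in\widehat G}\big(F(t,\omega_N(t))-\langle F\rangle(t)\big)e(k\cdot t)\Big|\to0 .$$

*(Q2) For some $\gamma\in(0,1]$, the kernel*

$$\kappa(k)=\frac1n\sum_{\eta\in\mathbb Z_N^2}\Big(1-\frac{1_\Omega(\eta)}{p(\eta/N)}\Big)e(k\cdot\eta/N)$$

*satisfies $\sum_{k\in E}\kappa(k)^2\le C(|E|/n)^\gamma$ for every $E\subset\mathbb Z_N^2$.*

**Theorem 1.** *For every fixed $J$, the following patterns are quasirandom.*

1) *The radial pattern, with density $p(\xi)=\min\{1,\alpha/(\pi|\xi|)\}$ on $[-\frac12,\frac12]^2$.*
2) *More generally, let $p$ be a Lipschitz density equal to $1$ on a disc $|\xi|\le r_0$, $r_0>0$. Let $m=\lceil\alpha N\rceil$ and $\varphi(\xi)=\arg(\xi)/\pi+\beta|\xi|$, with $\beta\in\mathbb R$. Take any pattern that contains the frequencies in this disc and, at the other $\xi=\eta/N\in(-\frac12,\frac12)^2$, obeys*
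$$\eta\in\Omega\iff\operatorname{dist}(m\varphi(\xi),\mathbb Z)\le p(\xi)/2+O(1/N). \tag{4}$$
*Its density is $p$.*
3) *Almost surely, the pattern that contains each pair $\{\eta,-\eta\}$ independently with probability $p(\eta/N)$, for any density $p$.*

The patterns in part 2 are spokes or spiral arms of variable thickness. They give an explicit substitute for random sampling with any such density.

### B. A variational problem

Group the wavelet coefficients by blocks of $b\times b$ pixels, so that $w$ becomes a map $G\to\mathbb R^q$. Each of the $q$ components belongs to one level. Let $\psi_1,\dots,\psi_q$ be the basis images of one block, and put

$$W(t)_{ac}=b^{-1}\sum_k\psi_c(k)e(-k\cdot\xi_a(t)),\qquad \Pi(t,\omega)=W(t)^*\operatorname{diag}(\omega)W(t).$$

The matrix $W(t)$ is unitary because the DWT is orthogonal. The real orthogonal projection $H=U^*U$ is the convolution on $G$ with multiplier $\Pi(t,\omega_N(t))$.

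For a sign vector $\sigma$, let $K(\sigma)$ be the product of the sets $\{\sigma_i\}$ where $\sigma_i\ne0$ and $[-1,1]$ where $\sigma_i=0$. By convex duality, $w$ solves (1) exactly when $\operatorname{ran}H$ meets $K(\operatorname{sgn}w)$. We now formulate the limit of this condition.

Given $\rho\in[0,1]^l$, a *sign field with parameter $\rho$* has independent entries. In level $j$, an entry equals each of $\pm1$ with probability $\rho_j/2$, and is otherwise $0$. For centred stationary fields on $\mathbb Z^2$, define spectral densities by

$$\mathbb E\,u(k)u'(0)^{\mathsf T}=\int_{\mathbb T^2}e(k\cdot t)\Sigma_{uu'}(t)\,dt,\qquad \Sigma_u=\Sigma_{uu}.$$

**Definition 2.** *Let $\sigma:\mathbb Z^2\to\{0,\pm1\}^q$ be a sign field with parameter $\rho$. A field $v=g+u$ is* admissible *if:*

1) *$(\sigma,g,u)$ is jointly stationary, and $g,u$ are centred $\mathbb R^q$-valued fields with spectral densities;*
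2) *$g$ is Gaussian, independent of $\sigma$, and uncorrelated with the field $u$;*
3) *some measurable matrix function $T(t,\omega)$ satisfies, almost everywhere,*

$$\Pi T=T,\qquad \langle T\rangle\Sigma_u=\Sigma_u,\qquad \langle T\Sigma_uT^*\rangle\preceq\Sigma_g+\Sigma_u. \tag{5}$$

*Set*

$$\Delta_p(\rho)=\inf_{v\text{ admissible}}\mathbb E\operatorname{dist}\big(v(0),K(\sigma(0))\big)^2,\qquad \mathcal R_p=\{\rho:\Delta_p(\rho)=0\}.$$

One can regard $g$ as aliasing noise and $T$ as an unbiased compensation for the missing samples. Given the second condition in (5), the third is equivalent to

$$\langle(T-I)\Sigma_u(T-I)^*\rangle\preceq\Sigma_g. \tag{6}$$

The pattern enters these definitions only through $p$.

## IV. Recovery results for deterministic sampling

### A. The phase transition

**Theorem 2.** *Fix $J$, and let $\Omega_N$ be quasirandom with density $p$. Let $w=w_N\in\mathbb R^n$ and $S=S_N\subset\operatorname{supp}w$. Suppose that the positive and the negative entries of $w_S$ each occupy a proportion of level $j$ tending to $\rho_j/2$, where $\rho\in(0,1)^l$. Consider (1) with $Qw$ in place of $w$.*

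1) *If $\rho$ is an interior point of $\mathcal R_p$, then, with probability tending to $1$, every solution $\hat w$ satisfies*
$$\|\hat w-Qw\|_1\le C\|w_{S^c}\|_1 .$$
*In particular, recovery is exact if $w=w_S$.*
2) *If $\rho\notin\mathcal R_p$ and $w=w_S$, then, with probability tending to $1$, $Qw$ is not a solution.*

*The set $\mathcal R_p$ is closed and is preserved by decreasing any coordinate, so its boundary has measure zero.*

By Theorem 1, radial lines therefore have exactly the phase transition of random sampling with density $\min\{1,\alpha/(\pi|\xi|)\}$.

### B. The error in the test

A *finite solver* $\mathcal A_\Omega$ starts from $Hw$ and performs a fixed finite number of steps. Each step either applies $H$ to an earlier vector, or computes every block by one fixed Lipschitz function of the earlier vectors on the blocks within a fixed distance. Any fixed number of Douglas–Rachford iterations for (1) is an example.

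**Theorem 3.** *Fix $J$. Let $\Omega_N$ and $\Omega'_N$ be quasirandom with the same density, and suppose they agree on the $q$ frequencies in $L\mathbb Z_N^2$. Let $w=w_N$ satisfy*

$$\lim_{M\to\infty}\sup_N\frac1n\sum_{|w_i|>M}w_i^2=0,$$

*as it does for images with bounded pixel values. If $Q,Q'$ are independent permutations in levels, then every finite solver satisfies*

$$\frac{\|\mathcal A_\Omega(Qw)-Qw\|_2-\|\mathcal A_{\Omega'}(Q'w)-Q'w\|_2}{\sqrt n}\to0\quad\text{in probability.}$$

**Remark 1.** Taking $\Omega'=\Omega$ gives concentration of the error, the effect reported in [3, Table I]. Changing $q$ frequencies preserves quasirandomness, so a random pattern can always be made to agree with the radial one as required.

### C. The number of lines

**Theorem 4.** *Suppose that the filters are regular. There is a constant $C_*$, depending only on them, with the following property. Fix $0<\alpha\le1$, use the full depth $J=\log_2N$, and let $\Omega$ be the radial pattern. Let $w\in\mathbb R^n$ be arbitrary and suppose that*

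$$m\ge C_*\log(e/\alpha)\,\max_j\frac{2^js_j}{N}. \tag{7}$$

*Then, with probability tending to $1$ as $N\to\infty$, every solution of (1) for $Qw$ satisfies*

$$\|\hat w-Qw\|_1\le6\,\sigma_{\mathbf s,\mathbf M}(w)_1 .$$

**Remark 2.** This is the noiseless $\ell^1$ estimate that [3] derives from the $\mathrm{RIP}_L$. There is no condition on the signs, and (7) allows all sufficiently coarse levels to be full. Exact recovery of $s_1$ non-zero coefficients requires $s_1\le|\Omega|\le CmN$. Thus (7) is optimal up to the factor $\log(e/\alpha)$ whenever the finest level attains the maximum.

The rest of the paper contains the proofs. We twice use the following case of [19, Theorem 6.7]. Let $Y=\sup_h\sum_i\phi_{h,i}(X_i)$, with independent $X_i$, and suppose that $\sum_i(\sup\phi_{h,i}-\inf\phi_{h,i})^2\le V$ for every $h$. Then

$$\mathbb P(Y>\mathbb EY+s)\le \exp(-s^2/(2V)),\qquad s>0. \tag{8}$$

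## V. Radial lines are quasirandom

We prove Theorem 1. The distance from $\eta$ to the nearest radial line is

$$|\eta|\sin\Big(\frac\pi m\operatorname{dist}(m\arg(\eta)/\pi,\mathbb Z)\Big).$$

This is at most $1/2$ when $|\eta|\le\alpha N/\pi$. Elsewhere, Taylor's formula gives (4) with $\beta=0$. Hence part 1 follows from part 2.

### A. An exponential sum

Let $\phi$ be smooth, with invertible Hessian, near a fixed compact subset of $\mathbb R^2$. It may be multivalued, provided $e(\lambda\phi)$ is not. For $\chi$ supported in that set and $|\lambda|\ge N/C$, we have, uniformly in $\zeta\in\mathbb R^2$,

$$\Big|N^{-2}\sum_{\eta\in\mathbb Z^2}\chi(\eta/N)e\big(\lambda\phi(\eta/N)+\zeta\cdot\eta\big)\Big|\le C\|\chi\|_{C^3}\frac{|\lambda|}{N^2}. \tag{9}$$

Indeed, Poisson summation turns the normalized sum into $\sum_k\mathcal I(N(\zeta-k))$, where $\mathcal I(z)=\int\chi(\xi)e(\lambda\phi(\xi)+z\cdot\xi)\,d\xi$. By a partition of unity, assume that $|\nabla\phi(\xi+\xi')-\nabla\phi(\xi)|\ge|\xi'|/C$ on the support. Expanding the square and integrating by parts three times in $\xi$ gives

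$$|\mathcal I(z)|^2\le C\|\chi\|_{C^3}^2\int(1+|\lambda\xi'|)^{-3}d\xi'\le C\|\chi\|_{C^3}^2\lambda^{-2}.$$

Use this for the $O(\lambda^2/N^2)$ terms with $|z|\le C|\lambda|$. For the others, integration by parts gives $|\mathcal I(z)|\le C\|\chi\|_{C^3}|z|^{-3}$. This proves (9).

### B. Condition (Q1)

The Hessian determinant of $\varphi$ is $-\pi^{-2}|\xi|^{-4}$. For a non-zero integer vector $(d_a)_{a\in A}$, consider

$$\phi(t)=\sum_ad_a\varphi(\xi_a(t)).$$

Its Hessian determinant is real analytic on $\mathbb R^2\setminus(-A)$, and is unbounded near $-a$ whenever $d_a\ne0$. So it vanishes only on a null set. Cut off a small neighbourhood of this set and of the boundary of $[0,1]^2$, and apply (9) with $L$ in place of $N$. For every continuous $\chi$, we obtain

$$L^{-2}\sum_{t\ne0}\chi(t)e(m\phi(t)+k\cdot t)\to0\quad\text{uniformly in }k.$$

Put $s(t)=(m\varphi(\xi_a(t)))_a\in\mathbb T^A$. Approximation by trigonometric polynomials in $s$ shows that, for continuous $\Phi$,

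$$\max_k\Big|L^{-2}\sum_{t\ne0}\Big(\Phi(t,s(t))-\int\Phi(t,s)\,ds\Big)e(k\cdot t)\Big|\to0. \tag{10}$$

In particular, the points $(t,s(t))$ equidistribute. Hence (10) also holds for bounded $\Phi$ that are continuous off a closed null set.

Take $\Phi(t,s)=F(t,\omega)$, where $\omega_a$ indicates that $\operatorname{dist}(s_a,\mathbb Z)\le p(\xi_a(t))/2$. Its mean in $s$ is $\langle F\rangle(t)$. By (4) and equidistribution, $\Phi(t,s(t))=F(t,\omega_N(t))$ for all but $o(L^2)$ points. This proves (Q1).

### C. Condition (Q2)

Let $\Phi(\xi,s)$ be smooth on $\mathbb R^2\times\mathbb T$, with $\xi$-support in a fixed annulus about the origin. Expanding in $s$ and applying (9) gives

$$\Big|\frac1n\sum_{\eta}\Big(\Phi(\xi,m\varphi(\xi))-\int\Phi(\xi,s)\,ds\Big)e(k\cdot\xi)\Big|\le\frac{C\|\Phi\|_{C^6}}N,\qquad \xi=\frac\eta N. \tag{11}$$

The function $1-p(\xi)^{-1}1\{\operatorname{dist}(s,\mathbb Z)\le p(\xi)/2\}$ has mean zero in $s$ and vanishes for $|\xi|\le r_0$. Restrict it to $\|\xi\|_\infty\le\frac12-2\delta$ and mollify at a small scale $\delta\ge1/N$. The result $\Phi_\delta$ still has mean zero in $s$, and $\|\Phi_\delta\|_{C^6}\le C\delta^{-6}$.

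Write $\kappa=\kappa_1+\kappa_2$, where $\kappa_1$ has multiplier $\Phi_\delta(\xi,m\varphi(\xi))$. By (11), $\|\kappa_1\|_\infty\le C\delta^{-6}/N$.

The multiplier of $\kappa_2$ is bounded, and it is $O(\delta)$ outside two sets. One is a boundary strip of width $O(\delta)$. On the other, $|\xi|\ge r_0/2$ and $\operatorname{dist}(m\varphi(\xi),\mathbb Z)$ is within $O(\delta)$ of $p(\xi)/2$. Applying (11) to a smooth majorant shows that the second set contains a proportion $O(\delta+\delta^{-6}/N)$ of the grid. By Parseval's identity, if $|E|=\theta n\ge1$, then

$$\sum_{k\in E}\kappa(k)^2\le C\big(\delta^{-12}\theta+\delta+\delta^{-6}/N\big).$$

Since $1/N\le\theta^{1/2}$, taking $\delta$ to be a small multiple of $\theta^{1/14}$ proves (Q2) with $\gamma=1/14$.

### D. Random patterns

If $2t\ne0$, then $\omega_N(t)$ has the law defining $\langle\cdot\rangle$. These vectors are independent for distinct pairs $\{t,-t\}$. Hoeffding's inequality, a union bound in $k$ and the Borel–Cantelli lemma give (Q1) for a countable dense set of $F$, and hence for all $F$.

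Next, $\mathbb E\|\kappa\|_4^4\le C/n$ by independence. Writing $\|\kappa\|_4$ as a supremum of linear forms, we can apply (8) with $V=C/n$. Thus almost surely $\|\kappa\|_4\le Cn^{-1/4}$ for large $N$. The Cauchy–Schwarz inequality gives (Q2) with $\gamma=1/2$. ∎

## VI. A Gaussian model for deterministic aliasing

This section uses only (Q1). Let $x$ be a field of independent, identically distributed, square-integrable vectors in $\mathbb R^q$, indexed by $G$ or by $\mathbb Z^2$. We identify a random variable with the stationary field of its shifts.

### A. The limit space

For fixed $t$, the matrix $\Pi(t,\omega)$ determines $\omega$. So a function of $(t,\omega)$ may be regarded as a function of $(t,\Pi)$, with $t\in\mathbb T^2$, and continuity will refer to these variables. A *symbol* is such a function with $F(-t,\overline\Pi)=\overline{F(t,\Pi)}$. It is *centred* if $\langle F\rangle=0$. The characters $e(k\cdot t)$ and the entries of $\Pi$ are continuous symbols.

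Start with $\mathcal G_0=\{0\}$. Given a Gaussian Hilbert space $\mathcal G_i$ independent of $x$, let $\mathcal U_i$ be the orthogonal complement of the constants and $\mathcal G_i$ in the real space $L^2(x,\mathcal G_i)$. Let $\mathcal G_{i+1}\supset\mathcal G_i$ be a Gaussian space, independent of $x$, spanned by variables denoted $Fu$. Here $F$ is a centred continuous symbol, $u\in\mathcal U_i$, and

$$\mathbb E\,(Fu)(F'u')=\int_{\mathbb T^2}\langle F\overline{F'}\rangle\,\Sigma_{uu'}\,dt. \tag{12}$$

Shifts act by multiplying $F$ by characters.

This recursion is consistent. The form (12) is positive semidefinite. We have $\mathcal U_i\subset\mathcal U_{i+1}$, since $\mathcal G_{i+1}\ominus\mathcal G_i$ is independent of $(x,\mathcal G_i)$. Finally, all centred variables have spectral densities. It suffices to check this for products of local functions of $x$ with Hermite polynomials, whose spectral measures are convolutions with an absolutely continuous factor.

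Let $\mathcal G$ and $\mathcal U$ be the closures of the unions, so that

$$L^2(x,\mathcal G)=\mathbb R\oplus\mathcal G\oplus\mathcal U .$$

For any continuous symbol, put $Fu=\langle F\rangle u+(F-\langle F\rangle)u$. The first term is ordinary linear filtering and lies in $\mathcal U$. The second lies in $\mathcal G$. Formula (12) remains valid.

Consequently, $F'(Fu)=(F'F)u$ defines a bounded action of continuous symbols on $\mathcal G\oplus\mathcal U$, in which conjugation gives the adjoint. In particular, $\Pi$ acts as an orthogonal projection on $(\mathcal G\oplus\mathcal U)^q$. By completion, $Tu$ is defined for $u\in\mathcal U^q$ and every measurable matrix symbol with $\int\operatorname{tr}\langle T\Sigma_uT^*\rangle<\infty$.

### B. Convergence of moments

A *scheme* is a finite recursion

$$u_i=\phi_i(X,g_1,\dots,g_{i-1}),\qquad g_i=F_iu_i .$$

Here $X$ is a bounded vector-valued function of finitely many sites of $x$, the $\phi_i$ are polynomials, and the $F_i$ are centred continuous symbols. We require $\mathbb Eu_i=0$ and $\mathbb E\,\partial_ju_i=0$, where $\partial_j$ is the formal derivative in $g_j$. Gaussian integration by parts then gives $u_i\in\mathcal U$.

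By a *polynomial* we mean a polynomial in the variables $(X,g_1,g_2,\dots)$ of some scheme. Schemes can be concatenated, and a shift of a polynomial is a polynomial. For any polynomial $y$, the variable

$$y-\mathbb Ey-\sum_j(\mathbb E\,\partial_jy)\,g_j \tag{13}$$

is its projection onto $\mathcal U$, and can serve as the next $u_i$. Induction over the spaces $\mathcal G_i$ therefore shows that polynomials are dense in $L^2(x,\mathcal G)$.

Let $F^N$ be the real convolution on $G$ with multiplier $F(t,\omega_N(t))$ for $t\ne0$, and $0$ for $t=0$. Running a scheme with these operators turns a polynomial $y$ into a field $y^N$ on $G$.

**Lemma 1.** *For every polynomial $y$, we have $\mathbb Ey^N(0)\to\mathbb Ey$, and the spatial average of $y^N$ has variance $O(L^{-2})$.*

*Proof. Step 1: diagrams.* Unfolding the recursion expresses $y^N(k)$ as a finite sum over rooted trees. Vertices carry monomials in $X$, edges carry the kernels of the $F_i^N$, and the positions of the non-root vertices are summed over $G$.

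Join the roots of several trees into a connected graph by further edges with bounded multipliers. Sum over all positions, divide by $|G|$, and take the expectation. The moment–cumulant formula gives a sum over partitions of the vertices. We call two sets of vertices *linked* if a block of the partition meets both.

The cumulant of a block vanishes unless its positions are within a fixed distance of each other. Fix their differences and merge the block into one vertex. This only multiplies edge multipliers by characters. By Fourier inversion, the expectation becomes a finite linear combination, with coefficients independent of large $N$, of quantities

$$\operatorname{val}(\Gamma)=\operatorname*{avg}_{(t_e)}\ \prod_eF_e(t_e).$$

Here $\Gamma$ is a connected directed multigraph, and the average is over $\widehat G$-valued flows conserved at every vertex.

These values are bounded. Using flows with a source and a sink, we see likewise that a connected diagram with two marked vertices has a bounded Fourier transform in the difference of their positions. Hence the covariance spectra of the fields $y^N$ are bounded. This proves the variance estimate.

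Call $e'$ a *partner* of $e$ if the endpoints of $e$ are connected in $\Gamma-e$ but not in $\Gamma-e-e'$. We claim that

$$\operatorname{val}(\Gamma)\to0\ \text{ if an edge with a centred symbol has no partner,} \tag{14}$$

uniformly over bounded multipliers on the other edges.

If that edge $e$ is a bridge, its flow is $0$ and the value vanishes. Otherwise, Menger's theorem gives two edge-disjoint paths in $\Gamma-e$ between its endpoints. Both are empty if $e$ is a loop. Add independent uniform flows $s,s'$ along the two resulting cycles. For each original flow, the average over $s,s'$ has the form

$$\operatorname*{avg}_{s,s'}F_e(t_e+s+s')B_1(s)B_2(s'),$$

with $B_1,B_2$ bounded. Expand $F_e$ in characters. By Cauchy–Schwarz and Parseval, this average is at most a constant times the largest Fourier coefficient of $F_e$, which tends to zero by (Q1).

*Step 2: paths.* Let $y_1,\dots,y_d$ be polynomials with $\mathbb Ey_i^N(0)\to0$, regarded as multiplication operators. Let $E_1,\dots,E_{d-1}$ be centred continuous symbols. We claim that the multiplier of the convolution

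$$\mathbb E\big[y_1^NE_1^Ny_2^N\cdots E_{d-1}^Ny_d^N\big] \tag{15}$$

tends to zero in the normalized $L^1(\widehat G)$ norm.

To test this, close the path into a cycle with an arbitrary multiplier bounded by $1$. If the tree of $y_i$ is linked to no other tree, summing over it produces the factor $\mathbb Ey_i^N(0)$. By inclusion–exclusion, the partitions with such a tree contribute $o(1)$ in total.

For any remaining partition, call an interval in $\{1,\dots,d\}$ *closed* if its trees are not linked to the other trees. Choose a minimal non-empty closed interval $[i,j]$. Then $j>i$.

A partner of the edge $E_i$ would have to lie on the cycle. The two edges would cut the cycle into unlinked arcs, separating $i$ from $i+1$. One of these arcs is a closed interval, and its intersection with $[i,j]$ contradicts minimality. So $E_i$ has no partner, and (14) proves the claim.

*Step 3: two trees.* Call a polynomial $u$ *flat* if $\mathbb E(\partial_ju)^N(0)\to0$ for all $j$. Suppose that $u$, $u'$ and all the $u_i$ of their scheme are flat. We claim that, for centred continuous $F$,

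$$\mathbb E\big[(F^Nu^N)(0)\,u'^N(0)\big]\to0. \tag{16}$$

The diagrams consist of two trees and an edge $e_0$ between their roots. By (14), discard those in which $e_0$ has no partner. Write the indicator of the others as $\sum_{\mathcal P}(-1)^{|\mathcal P|+1}$, summed over non-empty sets $\mathcal P$ of partners of $e_0$.

An edge of the first tree cuts it into a lower subtree and a *top* containing the root. This edge is a partner exactly when the lower subtree is linked to the second tree and the top is linked to neither. In particular, the partners in one tree lie on a single branch.

Consider the terms in which $\mathcal P$ meets the first tree and its highest edge there carries $F_i$. The top, together with its partition, can be chosen independently of all the remaining data. By the product rule, summing over tops gives the kernel of $\mathbb E\mathcal J_i$, where

$$\mathcal J_i=\sum_{i_1>\dots>i_{d-1}>i}(\partial_{i_1}u)^NF_{i_1}^N(\partial_{i_2}u_{i_1})^N\cdots F_{i_{d-1}}^N(\partial_iu_{i_{d-1}})^N .$$

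The sum includes all $d\ge1$, and the term with $d=1$ is $(\partial_iu)^N$.

The lower subtree and the second tree form a connected diagram with two marked vertices, so their multiplier is bounded. The terms under consideration are therefore bounded in total by a constant times the $L^1$ norm of the multiplier of $\mathbb E\mathcal J_i$. This tends to zero by Step 2. The terms with $\mathcal P$ contained in the second tree are treated in the same way. This proves (16).

*Step 4: identification of the limit.* We induct on the nesting depth of the scheme, which is unchanged by taking shifts. Depth zero is immediate. By the induction hypothesis, all the $u_i$ are flat and their covariances converge at every fixed displacement. Now

$$\mathbb E\,g_i^N(0)g_j^N(0)=\mathbb E\big[\big((F_i\overline{F_j})^Nu_i^N\big)(0)\,u_j^N(0)\big].$$

By (16), we may replace $F_i\overline{F_j}$ by its continuous mean. The covariance spectra are bounded and their Fourier coefficients converge, so the limit is the covariance (12).

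Pass to a subsequence on which every moment of the scheme converges, and write $\mathcal L$ for the limiting expectation. For any polynomial $y$ of the scheme, $y-\sum_j\mathcal L(\partial_jy)g_j$ is flat along this subsequence. Thus (16) gives

$$\mathcal L(g_iy)=\sum_j\mathcal L(g_ig_j)\,\mathcal L(\partial_jy).$$

This recursion determines all moments from the covariances and the law of $X$. They are the moments of a Gaussian vector independent of $X$. Hence $\mathcal L=\mathbb E$ on every such subsequence. ∎

### C. Passing to the limit in a solver

Let $z^N$ be fields on $G$ that are shift-equivariant functions of $x$. Write $z^N\rightsquigarrow z$ if, for every $\epsilon>0$, some polynomial $y$ satisfies

$$\|z-y\|_{L^2}\le\epsilon,\qquad\limsup_N\|z^N(0)-y^N(0)\|_{L^2}\le\epsilon .$$

For vector-valued fields, this is understood componentwise. Truncation shows that $x\rightsquigarrow x$.

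**Lemma 2.**

1) *Every $z\in L^2(x,\mathcal G)$ is the limit of some sequence $z^N$.*
2) *Convergence is preserved by shifts and by Lipschitz functions of finitely many fields.*
3) *If $z^N\rightsquigarrow z$, then $L^{-2}\|z^N\|_2^2\to\mathbb E|z|^2$ in probability.*
4) *If $z^N\rightsquigarrow z$ is $\mathbb R^q$-valued, then $Hz^N-\Pi(0,\omega_N(0))\,\mathbb Ez\rightsquigarrow\Pi(z-\mathbb Ez)$.*

*Proof.* Part 1 follows from density and a diagonal argument. The other parts reduce to polynomials by approximation.

The law of $(X,g_1,g_2,\dots)$ is determined by its moments, so Lemma 1 gives convergence in distribution with all moments. Thus, for a Lipschitz function $\theta$, a vector $y$ of polynomials and a polynomial $y'$,

$$\|\theta(y^N(0))-y'^N(0)\|_{L^2}\to\|\theta(y)-y'\|_{L^2}.$$

Choosing $y'$ close to $\theta(y)$ proves part 2. Part 3 is Lemma 1 applied to $y^2$.

For part 4, the spatial average of $z^N$ tends to $\mathbb Ez$ in $L^2$, which accounts for the frequency $t=0$. By (13), it remains to show $F^Nu^N\rightsquigarrow Fu$ when $F$ is continuous and $u$ is one of the $u_i$ in a scheme. The centred part of $F$ simply adds a step to the scheme. Its mean is a uniform limit of trigonometric polynomials, which act by shifts up to a vanishing spatial average. ∎

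*Proof of Theorem 3.* Every subsequence has a further subsequence on which $\omega_N(0)$ is constant and the empirical law of each level converges in quadratic Wasserstein distance. Let $x$ have independent entries with these limiting laws.

Arrange each level of $w$ in the same order as that level of $x$, breaking ties at random. This couples $Qw$ with $x$ so that $\|Qw-x\|_2^2/n\to0$ in probability. The solver is Lipschitz uniformly in $N$, so we may replace $Qw$ by $x$.

By Lemma 2, the normalized error converges in probability to a constant. This constant depends on the pattern only through $p$ and $\omega_N(0)$, so it is the same for both experiments. ∎

### D. Approximate certificates

From now on, fix $0<r\le1$ and use $[-r,r]$ instead of $[-1,1]$ in the definition of $K(\sigma)$. Denote the resulting infimum in Definition 2 by $\Delta_{p,r}$. Only the proof of Theorem 4 uses $r\ne1$.

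**Proposition 2.** *If $\sigma$ is a sign field on $G$ with parameter $\rho$, then*

$$L^{-2}\operatorname{dist}(\operatorname{ran}H,K(\sigma))^2\to\Delta_{p,r}(\rho)\quad\text{in probability.}$$

*Proof.* Take $x=\sigma$ and write $\mathcal D(v)=\mathbb E\operatorname{dist}(v(0),K(\sigma(0)))^2$. We first show that

$$\inf_{v\in\operatorname{ran}\Pi}\mathcal D(v)=\Delta_{p,r}(\rho). \tag{17}$$

Let $v=g+u\in\operatorname{ran}\Pi$, with $g\in\mathcal G^q$ and $u\in\mathcal U^q$. Project each component of $v$ onto the closed span of the variables $Fu_c$, where $F$ ranges over continuous symbols and $u_c$ over the components of $u$. The result has the form $Tu$.

This projection commutes with symbols, so $\Pi Tu=Tu$ and we may replace $T$ by $\Pi T$. It also respects the splitting $\mathcal G\oplus\mathcal U$ and fixes $u$, so $\langle T\rangle u=u$. An orthogonal projection commuting with shifts decreases spectral densities. Therefore $\langle T\Sigma_uT^*\rangle\preceq\Sigma_v$, and $v$ is admissible.

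Conversely, let $v=g+u$ be admissible. After redefining $T$ on half of the torus, we may assume that it is a matrix symbol. We construct $g^i\in\mathcal G^q$ with $\Sigma_{g^i}\preceq\Sigma_g$, starting from $g^0=0$.

Using additional Gaussian noise independent of $(\sigma,g,u)$, split $g=g'+g''$ into independent stationary Gaussian fields with $\Sigma_{g'}=\Sigma_{g^i}$. Then $(\sigma,g')$ and $(\sigma,g^i)$ have the same law. Define $u^i$ by evaluating the function $\mathbb E[u\mid\sigma,g']$ at $(\sigma,g^i)$. Jensen's inequality gives

$$\mathcal D(g^i+u^i)\le\mathcal D(v).$$

The field $u^i$ is a centred function of $(\sigma,g^i)$ that is uncorrelated with $g^i$. Hence $u^i\in\mathcal U^q$. Also $\Sigma_{u^i}\preceq\Sigma_u$. By (5) and (6), the field $g^{i+1}=(T-I)u^i$ lies in $\mathcal G^q$ and satisfies $\Sigma_{g^{i+1}}\preceq\Sigma_g$, so the construction continues. Finally,

$$\frac1R\sum_{i<R}Tu^i=\frac1R\sum_{i<R}(g^i+u^i)+\frac{g^R}R .$$

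The left side belongs to $\operatorname{ran}\Pi$, and the last term tends to zero in $L^2$. Convexity and continuity of $\mathcal D$ prove (17).

Given $v\in\operatorname{ran}\Pi$, choose $v^N\rightsquigarrow v$. Then $Hv^N\rightsquigarrow v$, so Lemma 2 and (17) give the upper bound in the proposition.

For the lower bound, put $v_0=0$ and $v_{i+1}=H\operatorname{proj}_{K(\sigma)}v_i$. This is projected gradient descent for $\frac12\operatorname{dist}(\cdot,K(\sigma))^2$ on $\operatorname{ran}H$. The gradient is $1$-Lipschitz, and a minimizer has squared norm at most $n$. The standard rate [20, Theorem 3.1] gives

$$\operatorname{dist}(v_R,K(\sigma))^2\le\operatorname{dist}(\operatorname{ran}H,K(\sigma))^2+n/R .$$

Every field in this iteration is an odd function of $\sigma$, and so is centred. By Lemma 2, $v_R$ converges to an element of $\operatorname{ran}\Pi$. Use (17) and let $R\to\infty$. ∎

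## VII. From approximate certificates to exact recovery

A certificate with small mean-square error need not control concentrated null vectors, such as those in Proposition 1. We use (Q2) to show that there are too few of these to correlate with a random sign field. Put

$$\mathcal N=\{h\in\ker U:\|h\|_1\le n\}.$$

For a sign vector $\sigma$ with support $S$, put

$$f_\sigma(h)=\max_{v\in K(\sigma)}\langle v,h\rangle=\langle\sigma,h\rangle+r\|h_{S^c}\|_1 .$$

### A. The large entries of null vectors

Let $D$ be convolution with $\kappa$, written in wavelet coordinates. Then $Dh=h$ on $\ker U$. Since $J$ is fixed, the DWT has boundedly many non-zero entries in each row and column. Hence (Q2) gives

$$\sum_{j\in E}D_{ij}^2\le C(|E|/n)^\gamma\quad\text{for all }i\text{ and }E. \tag{18}$$

Set $\nu=\gamma/8$, and apply $\theta_\lambda(z)=\operatorname{sgn}(z)\min\{(|z|-\lambda)_+,\lambda\}$ entrywise.

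**Lemma 3.** *Let $\lambda$ exceed a suitable constant, let $R=\lambda^{1+\nu}$, and let $h\in\mathcal N$. If $R>n$, then $\theta_\lambda(h)=0$. Otherwise, there is $\tilde h\in R\mathbb Z^n$ with*

$$\|\tilde h\|_1\le4n,\qquad\|\tilde h-h\|_2^2\le4Rn,\qquad\|\theta_\lambda(D\tilde h)-\theta_\lambda(h)\|_1\le C\lambda^{-\nu}n .$$

*The number of possible $\tilde h$ is at most $\exp(Cn\lambda^{-1-\nu/2})$.*

*Proof.* Note that $R^{1-\gamma/2}\le\lambda^{1-3\nu}$. By (18), $\|h\|_\infty=\|Dh\|_\infty\le Cn^{1-\gamma/2}$, which settles the case $R>n$.

Otherwise, round the entries of $h$ independently and without bias to adjacent multiples of $R$. Then

$$\mathbb E\|\tilde h\|_1=\|h\|_1,\qquad\operatorname{Var}\tilde h_j\le R^2\min\{1,|h_j|/R\}.$$

The weights $\min\{1,|h_j|/R\}$ lie in $[0,1]$ and sum to at most $n/R$. By (18), each entry of $D\tilde h-h=D(\tilde h-h)$ therefore has variance at most $CR^{2-\gamma}$. It is a sum of independent centred terms bounded by $CR^{1-\gamma/2}$. Bernstein's inequality gives

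$$\mathbb P\big(|(D\tilde h-h)_i|>s\big)\le2\exp\big(-s/(C\lambda^{1-3\nu})\big).$$

Thus the parts of these errors exceeding $\lambda^{1-\nu}$ have expected $\ell^1$ norm at most $C\lambda^{-\nu}n$. An error of at most $\lambda^{1-\nu}$ can change $\theta_\lambda(h_i)$ only if $|h_i|\ge\lambda/2$, and there are at most $2n/\lambda$ such entries. Hence the expected $\ell^1$ error in $\theta_\lambda$ is at most $C\lambda^{-\nu}n$. Markov's inequality provides one rounding with all three properties.

Finally, there are at most $\exp(CnR^{-1}\log R)$ integer vectors of $\ell^1$ norm at most $4n/R$. ∎

**Proposition 3.** *If $\sigma$ is a sign field with parameter $\rho$ and $\Delta_{p,r}(\rho)=0$, then*

$$\mathbb E\sup_{h\in\mathcal N}\big(-f_\sigma(h)\big)=o(n).$$

*Proof.* Fix a large $M$. Write $h=h^\flat+h^\sharp$, where $h^\flat$ is $h$ clipped to $[-M,M]$. Then

$$h^\sharp=\sum_{\lambda=M,2M,4M,\dots}\theta_\lambda(h),\qquad f_\sigma(h)\ge f_\sigma(h^\flat)+\langle\sigma,h^\sharp\rangle .$$

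The approximations $\theta_\lambda(D\tilde h)$ in Lemma 3 have squared $\ell^2$ norm at most $C\lambda n$. Hoeffding's inequality and the count in that lemma give

$$\mathbb E\sup_{\mathcal N}|\langle\sigma,\theta_\lambda(h)\rangle|\le C\lambda^{-\nu}n+C\sqrt{\lambda n\cdot n\lambda^{-1-\nu/2}} .$$

Summing over $\lambda$, we obtain

$$\mathbb E\sup_{\mathcal N}|\langle\sigma,h^\sharp\rangle|\le CM^{-\nu/4}n. \tag{19}$$

Now fix a rounding of each $h$ for each $\lambda$, and partition $\mathcal N$ into classes with identical roundings. There are at most $\exp(CnM^{-1-\nu/2})$ classes, and they do not depend on $\sigma$. Two members $h,h'$ of a class satisfy

$$\|h-h'\|_2\le4M\sqrt n,\qquad\|h^\sharp-h'^\sharp\|_1\le CM^{-\nu}n .$$

By Proposition 2 and bounded convergence, there are functions $v$ and $z$ of $\sigma$ with

$$v\in K(\sigma),\qquad v+z\in\operatorname{ran}H,\qquad\mathbb E\|z\|_2^2=o(n).$$

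Replacing both by their odd parts preserves these properties and gives $\mathbb Ev=\mathbb Ez=0$. Fix a representative $h'$ of a class. Since $\langle v+z,h\rangle=0$, every $h$ in the class satisfies

$$\begin{aligned}-f_\sigma(h^\flat)&\le\langle z,h\rangle+\langle v,h^\sharp\rangle\\&\le\langle z,h'\rangle+\langle v,h'^\sharp\rangle+4M\sqrt n\,\|z\|_2+CM^{-\nu}n .\end{aligned}$$

The first two terms on the last line have mean zero. So the supremum $Y$ of $-f_\sigma(h^\flat)$ over the class has $\mathbb EY\le CM^{-\nu}n+o(n)$, uniformly over the classes.

Since $\|h^\flat\|_2^2\le Mn$, inequality (8) applies to $Y$ with $V=4Mn$. Taking the maximum over all classes adds at most

$$C\sqrt{Mn\cdot nM^{-1-\nu/2}}=CM^{-\nu/4}n$$

to the expectation. Combine this with (19), let $N\to\infty$, and then let $M\to\infty$. ∎

### B. Thinning the support

**Lemma 4.** *Suppose that $\Delta_{p,r}(\rho')=0$ and $\rho_j\le(1-\delta)\rho'_j$ for all $j$, where $0<\delta<1$. If $S$ is the support of a sign field with parameter $\rho$, then*

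$$\mathbb E\sup_{h\in\mathcal N}\Big(\delta\|h_S\|_1-\max\{r,1-\delta\}\|h_{S^c}\|_1\Big)=o(n).$$

*Proof.* Obtain $S$ by independently deleting elements from the support $S'$ of a sign field with parameter $\rho'$. With independent uniform signs $\varepsilon_i$, Proposition 3 says that

$$\mathbb E\sup_{\mathcal N}\Big(\sum_{i\in S'}\varepsilon_ih_i-r\|h_{S'^c}\|_1\Big)=o(n).$$

Condition on $S'$. Replacing each $h_i$ in the sum by $|h_i|$ does not increase the expectation. This is the contraction principle, and follows one coordinate at a time from

$$\sup(B+|h_i|)+\sup(B-|h_i|)\le\sup(B+h_i)+\sup(B-h_i),$$

valid for any bounded function $B$ of $h$.

By Jensen's inequality, we may next replace the $\varepsilon_i$ by any independent centred variables in $[-1,1]$. Take $1_{i\in S}-\mathbb P(i\in S\mid S')$. This is at least $\delta$ on $S$ and at least $-(1-\delta)$ on $S'\setminus S$, which proves the lemma. ∎

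### C. Proof of Theorem 2

Take $r=1$. Deleting non-zero entries of $\sigma$ enlarges $K(\sigma)$. Changing $d$ entries changes its distance from $\operatorname{ran}H$ by at most $2\sqrt d$. By Proposition 2 and coupling, $\Delta_p$ is therefore increasing and continuous. This proves the assertions about $\mathcal R_p$.

The vector $\operatorname{sgn}(Qw_S)$ can be coupled with a sign field of parameter $\rho$ so that they differ in $o(n)$ entries with high probability. If $\Delta_p(\rho)>0$, then $K(\operatorname{sgn}Qw_S)$ misses $\operatorname{ran}H$ with high probability. This proves part 2.

For part 1, choose $\rho<\rho''<\rho'$ coordinatewise, with $\rho'\in\mathcal R_p\cap(0,1)^l$. Let $\sigma'$ be a sign field with parameter $\rho'$. Thin it to a field $\sigma$ with parameter $\rho''$ and support $Z$. Choose $0<\delta<1$ smaller than all the numbers

$$1-\rho''_j/\rho'_j\qquad\text{and}\qquad(\rho'_j-\rho''_j)/(1-\rho''_j).$$

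Let $\mathcal E$ be the event that some $h\in\ker U$ has $\|h\|_1=n$ and $f_\sigma(h)\le\delta^2n/4$. On $\mathcal E$, choose such an $h$ as a function of $\sigma$ alone. Elsewhere put $h=0$.

Given $\sigma$, each entry outside $Z$ is non-zero in $\sigma'$ with probability at least $\delta$, and its sign is symmetric. Hence

$$\mathbb Ef_{\sigma'}(h)\le\mathbb Ef_\sigma(h)-\delta\,\mathbb E\|h_{Z^c}\|_1 .$$

By Proposition 3, $\mathbb E\|h_{Z^c}\|_1\le\delta n\mathbb P(\mathcal E)/4+o(n)$. Lemma 4 then gives

$$n\mathbb P(\mathcal E)=\mathbb E\|h\|_1\le\frac2\delta\,\mathbb E\|h_{Z^c}\|_1+o(n)\le\frac n2\,\mathbb P(\mathcal E)+o(n).$$

Thus $\mathbb P(\mathcal E)\to0$.

With high probability, $\sigma$ has more entries of each sign in each level than $w_S$ does. Deleting the excess uniformly produces a copy $\sigma_0$ of $\operatorname{sgn}(Qw_S)$, and $f_{\sigma_0}\ge f_\sigma$. So, with high probability, $f_{\sigma_0}(h)\ge\delta^2\|h\|_1/4$ on $\ker U$. For $h=\hat w-Qw$, the triangle inequality gives

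$$0\ge\|Qw+h\|_1-\|Qw\|_1\ge f_{\sigma_0}(h)-2\|w_{S^c}\|_1. \tag{20}$$

This proves part 1 with $C=8/\delta^2$. ∎

## VIII. Counting the radial lines

We prove Theorem 4. Let $S$ index the $s_j$ largest entries of $w$ in each level, and let $QS$ be its image under the permutation. We treat the coarse levels deterministically and the fine levels by Lemma 4.

### A. The coarse levels

If an image $f$ has zero samples, its Fourier transform vanishes for $|\xi|\le\alpha/\pi$. Choose a smooth multiplier supported in this disc and equal to $1$ at the origin, whose kernel $\chi$ satisfies $\sum_k|k||\chi(k)|\le C/\alpha$. Then

$$\|f\|_1=\|f-\chi*f\|_1\le C\alpha^{-1}\|\nabla f\|_1 .$$

Let $J_0$ be the least integer with $2^{J_0}\ge C_1/\alpha$. Let $h$ and $h'$ be the coefficients of $f$ at depth $J_0$ and at full depth. They agree in levels $1,\dots,J_0$.

By (2), $\|\nabla f\|_1\le C\|h\|_1$. By (3), the remaining entries of either vector have $\ell^1$ norm at most

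$$C2^{-J_0}\|f\|_1\le\|h\|_1/20, \tag{21}$$

provided $C_1$ is large enough in terms of the filters.

### B. The fine levels

Work at the fixed depth $J_0$, with $r=1/5$ and

$$\rho'_j=\frac{6\alpha2^j}{C_*\log(e/\alpha)},\qquad1\le j\le J_0+1 .$$

For large $C_*$, these numbers are at most $1/2$. We show that $\Delta_{p,r}(\rho')=0$.

Let $Z$ be a field with independent standard Gaussian entries, independent of the sign field. Choose $\Lambda\ge1$, with $\Lambda^2\le C\log(e/\alpha)$, so that $\mu=\mathbb EZ_i^21_{|Z_i|\le\Lambda}\ge1-\alpha/24$. Put $\tau=1/(20\Lambda)$. For an entry $i$ in level $j$, define

$$v_i=\begin{cases}\sigma_i,&\sigma_i\ne0,\\[3pt]\dfrac{\tau Z_i1_{|Z_i|\le\Lambda}}{(1-\rho'_j)\mu},&\sigma_i=0.\end{cases}$$

Then $v\in K(\sigma)$ and $\mathbb Ev_iZ_i=\tau$. Hence $g=\tau Z$ and $u=v-g$ are uncorrelated. The entries of $u$ are independent, and their variance $\beta_j$ in level $j$ satisfies

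$$\frac{\beta_j}{\tau^2}=\frac{\rho'_j}{\tau^2}+\frac1{(1-\rho'_j)\mu}-1\le\frac{C\alpha2^j}{C_*}+\frac\alpha6 .$$

Take $T=W^*\operatorname{diag}\big(\omega_a/p(\xi_a)\big)W$. It satisfies $\Pi T=T$ and $\langle T\rangle=I$. Write $\pi_j(\xi_a(t))=\sum_{c\text{ in level }j}|W(t)_{ac}|^2$, so that $\sum_j\pi_j=1$. Since the $\omega_a$ are independent, (6) becomes

$$\Big(\frac1{p(\xi)}-1\Big)\sum_j\pi_j(\xi)\beta_j\le\tau^2. \tag{22}$$

By (2), the Fourier series of a basis image is bounded by $C/|\xi|$. Level $j$ has at most $Cq4^{-j}$ components, so $\pi_j(\xi)\le\min\{1,C(2^j|\xi|)^{-2}\}$. Consequently $\sum_j2^j\pi_j(\xi)\le C/|\xi|$.

Where $p(\xi)<1$, we have $p(\xi)=\alpha/(\pi|\xi|)\ge\alpha/3$. Thus (22) holds once $C_*$ is large enough in terms of the filters. So $v$ is admissible and $\Delta_{p,r}(\rho')=0$.

By (7), the proportion of level $j\le J_0$ occupied by $QS$ is at most $\rho'_j/6$. With high probability, this part $S_0$ of $QS$ can be coupled inside an independent random set with parameter $\rho'/5$. Theorem 1 and Lemma 4, with $\delta=4/5$, now show that with high probability

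$$\|h_{S_0}\|_1\le\|h\|_1/4$$

for every null vector $h$ at depth $J_0$. Together with (21), this gives

$$\|h'_{QS}\|_1\le\tfrac3{10}\|h\|_1\le\tfrac13\|h'\|_1$$

for every null vector $h'$ at full depth. Taking $h'=\hat w-Qw$ and arguing as in (20), we conclude that

$$\tfrac13\|h'\|_1\le\|h'_{(QS)^c}\|_1-\|h'_{QS}\|_1\le2\sigma_{\mathbf s,\mathbf M}(w)_1 .$$

This proves Theorem 4. ∎

Two questions remain open here. We have not proved that Theorem 3 extends from finite solvers to the exact minimizer of (1) for non-sparse coefficients. We also do not know how far Theorem 4 extends when the number of lines is $o(N)$.
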